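\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pDV}{\textsc{Distinct Vectors}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Ent}{\operatorname{H}}
\newcommand{\Inf}{\operatorname{I}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\proofparagraph}[1]{\par\medskip\emph{#1}}

\title{A Tight Double-Exponential Lower Bound for Small-Depth Circuits\\
Solving Distinct Vectors on Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \pDV\ problem asks for at most $k$ columns of a binary matrix on which no two rows coincide. Pilipczuk and Sorge [DMTCS] gave a conditional worst-case lower bound that is double exponential in~$k$. We ask whether uniformly random matrices are already this hard, and answer the question unconditionally for AND/OR/NOT circuits of depth $o(2^k/k^2)$: for the hardest matrix dimensions, $e^{(1+o(1))2^k}$ wires are necessary and sufficient. With $2^k$ rows, solutions appear at $\Theta(ke^{2^k/k})$ columns. Yet, as long as there are $2^{o(2^k)}$ columns, such a circuit with $S\ge1$ wires finds a solution with probability at most $S\cdot e^{-(1-o(1))2^k}$. Thus a wire is worth essentially no more than one blind guess.
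\end{abstract}

\noindent\textbf{Keywords:} feature selection, average-case complexity, circuit lower bounds, random matrices

\section{Introduction}

We write $[n]$ for $\{1,\ldots,n\}$ and $A[*,K]$ for the matrix formed by the columns of $A$ with indices in~$K$. A \emph{random matrix} has independent entries, each uniform in $\{0,1\}$. Asymptotic notation refers to $k\to\infty$.

Our subject is the behavior of the following problem on random matrices.

\begin{quote}
\pDV\\
\emph{Instance:} A matrix $A\in\{0,1\}^{m\times n}$ and an integer $k$.\\
\emph{Question:} Does some $K\subseteq[n]$ with $|K|\le k$ leave no two rows of $A[*,K]$ equal?
\end{quote}

Such a set $K$ is called a \emph{solution}.

The problem is also known as \textsc{Test Cover} and describes the search for a short key of a table. A yes-instance has at most $2^k$ rows and hence at most $2^{2^k}$ different columns, so exhaustive search takes $2^{O(k2^k)}\cdot\poly(|A|)$ time~\cite{CGJ,FBNS}. Pilipczuk and Sorge~\cite{PS} showed that the Exponential Time Hypothesis excludes time $2^{O(2^{ck})}\cdot\poly(|A|)$ for $c<1/2$; see also~\cite{CFMT}. After the recent announcements of subexponential algorithms for \textsc{3SAT}, Molter~\cite{Mol} combined earlier reductions to exclude time $2^{o(2^k)}\cdot\poly(|A|)$, with an effective little-$o$, assuming $\mathrm{FPT}\ne\mathrm{W}[1]$.

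These bounds are conditional, leave the constant in the exponent undetermined, and concern specially constructed matrices. Keys of random tables have been studied~\cite{DKM}, but we know of no lower bound on the cost of finding them. Is a random matrix already double-exponentially hard, and can one do better than trying column sets blindly?

We answer both questions for circuits of small depth. A \emph{circuit} has AND and OR gates of unbounded fan-in and NOT gates. Its inputs are the entries of $A$ and the constants, and its \emph{size} is its number of wires. A circuit searching for a solution outputs $k$ column indices in binary. Our lower bounds concern $m=2^k$ rows. In this case a fixed set of $k$ columns is a solution with probability $p=m!/m^m=e^{-(1-o(1))m}$.

\begin{theorem}\label{t:search}
For each $\epsilon>0$ there is $\delta>0$ such that the following holds for all large~$k$. Let $m=2^k$, $k\le n\le e^{\delta m}$, and $S\ge1$. On a random $m\times n$ matrix, every circuit of size at most $S$ and depth at most $\delta m/k^2$ outputs a solution with probability at most $S\cdot e^{-(1-\epsilon)m}$.
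\end{theorem}

The next theorem locates the point at which solutions appear and shows that deciding their existence is equally hard there.

\begin{theorem}\label{t:decision}
For each $\epsilon>0$ there is $\delta>0$ with the following property. Let $m=2^k$, let $n=n(k)$ satisfy $\binom nk p\to\lambda\in(0,\infty)$, and let $Z$ be the number of solutions of a random $m\times n$ matrix~$A$. For each $k$, let $C$ be a one-output circuit of size at most $e^{(1-\epsilon)m}$ and depth at most $\delta m/k^2$. Then, for $c\in\{0,1\}$ and every fixed integer $z\ge0$,
\[
\Pr[C(A)=c\text{ and }Z=z]=\Pr[C(A)=c]\cdot e^{-\lambda}\frac{\lambda^z}{z!}+o(1).
\]
In particular, $Z$ is asymptotically Poisson, and for $\lambda=\ln2$ the circuit decides \pDV\ correctly with probability $1/2+o(1)$.
\end{theorem}

It follows that, for $m=2^k$, solutions appear at $n=(1+o(1))\frac{k}{e\sqrt2}\,e^{m/k}$. Hence they exist once $\ln n$ is about $m/k$, while Theorem~\ref{t:search} applies until $\ln n$ is of order~$m$. Both the base $e$ and the order of this range are optimal.

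\begin{theorem}\label{t:upper}
Let $A$ be a random $m\times n$ matrix.
\begin{enumerate}
\item[(i)] For all $m\le2^k$ and $n\ge k$, a circuit of constant depth and size $e^{2^k+O(k)}$ decides \pDV, and outputs a solution if there is one, with probability $1-o(1)$.
\item[(ii)] If $m=2^k$ and $n\ge m2^{m/2}$, then a circuit of depth $O(k^2)$ and size $2^{m/2+O(k)}$ outputs a solution with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

We prove Theorems~\ref{t:search} and~\ref{t:decision} in a stronger model, in which each input of the circuit may be an arbitrary Boolean function of at most $k/2$ columns. We claim no lower bound for circuits of unrestricted depth.

The framework of the proof is Rossman's~\cite{Ros}: plant a solution and follow which of its parts influence each gate. For fixed $k$, he obtained a size bound of $\omega(n^{k/4})$ for constant-depth circuits detecting $k$-cliques. Amano~\cite{Ama} and Li, Razborov, and Rossman~\cite{LRR} extended the method to other patterns. Small-depth lower bounds for random search problems have also been derived from the overlap gap property~\cite{GJW}. To match exhaustive search, we must handle gates that join two large parts of a solution. The new ingredient for this is Lemma~\ref{l:product}, which says that no product of two large families of partial solutions is unusually rich in solutions. Its proof borrows the random order from Radhakrishnan's proof of Br\'egman's theorem~\cite{Rad} and an estimate from the entropic proof of Chang's inequality~\cite{IMR}.

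Besides basic facts about entropy, we use H\aa stad's switching lemma. A \emph{$\rho$-random restriction} treats the variables independently, leaving each free with probability $\rho$ and otherwise fixing it to a uniform bit.

\begin{lemma}[{\cite{Has}; see \cite[Section 4.4]{OD}}]\label{l:switch}
Let $f$ be a CNF or DNF of width at most $w$, and let $r\ge0$ be an integer. After a $\rho$-random restriction, $f$ has decision-tree depth at least $r$ with probability at most $(5\rho w)^r$.
\end{lemma}

The three theorems are proved in Sections~\ref{s:search} to~\ref{s:upper}. Concatenation is written $\circ$, and $\log$ has base two. Entropy $\Ent$ and mutual information $\Inf$ use natural logarithms. We put $(n)_j=n(n-1)\cdots(n-j+1)$ and repeatedly use
\begin{equation}\label{e:stirling}
e^{-s}\le s!/s^s\le e\sqrt s\,e^{-s}\qquad(s\ge1).
\end{equation}

\section{Proof of Theorem \ref{t:search}}\label{s:search}

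We may assume $\epsilon<1$ and $S\le e^m$. Let $k$ be large, $m=2^k$, and $k\le n\le e^m$. Let $C$ be a circuit of size at most $S$ and depth at most $d$, where $d\ge1$, with at most $m^2$ outputs. This covers search circuits, since $k\lceil\log n\rceil\le m^2$, as well as decision circuits.

We plant a solution at random positions. A circuit that often finds solutions must output these positions much more often than chance would allow. For this, its output has to depend on nearly all planted columns. We bound the probability of such a dependence by looking at the first place in the circuit where it occurs.

\proofparagraph{Construction.}
Choose independently a random $m\times n$ matrix $A$, a uniform tuple $\ii=(i_1,\ldots,i_k)$ of distinct elements of $[n]$, and a random $m\times k$ matrix~$X$. Denote this distribution by~$\UU$. Let $\PP$ be $\UU$ conditioned on the event $\mathcal D$ that the rows of $X$ are pairwise distinct, so that $\UU[\mathcal D]=p\ge e^{-m}$. For $J\subseteq[k]$, write $X_J=X[*,J]$, and obtain $A^J$ from $A$ by replacing column $i_j$ with the $j$-th column of $X$ for each $j\in J$. Under $\PP$ and given $\ii$, the matrix $A^{[k]}$ is a random matrix conditioned on $\ii$ being a solution.

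For $0\le j\le k$ define
\[
\Delta_j=\exp\Bigl(m\cdot\frac{1+\frac12\ln s}{s}\Bigr),\qquad\text{where }s=2^{k-j}.
\]
These numbers increase with~$j$. Let $|J|=j$. The event $\mathcal D$ requires each of the $m/s$ possible rows of $X_J$ to occur exactly $s$ times. Hence, by~\eqref{e:stirling},
\begin{equation}\label{e:extend}
\UU[\mathcal D\mid X_J]\le(s!/s^s)^{m/s}\le\Delta_j\,p.
\end{equation}
Consequently,
\begin{equation}\label{e:density}
\PP[\mathcal E]\le\Delta_{|J|}\,\UU[\mathcal E]\quad\text{for every event $\mathcal E$ determined by $A$, $\ii$, and $X_J$.}
\end{equation}

Next we divide $C$ into steps of fan-in two. Order the wires entering each gate, and order the outputs. The \emph{nodes} of $C$ are the following functions of the matrix:
\begin{itemize}
\item the inputs;
\item for each wire, the value of the gate that it enters when all later wires into that gate are removed;
\item for each output, the tuple of all outputs up to and including it.
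\end{itemize}
There are at most $S+m^2$ nodes other than inputs. They can be ordered so that each is a function of two earlier nodes, its \emph{predecessors}, which may coincide. We identify $C$ with the node consisting of all outputs.

For a node $g$, let $D(g)$ be the set of $j\in[k]$ such that $g(A^{J})\ne g(A^{J\cup\{j\}})$ for some $J\subseteq[k]$. If $g$ has predecessors $g_1,g_2$, then $D(g)\subseteq D(g_1)\cup D(g_2)$. Say that $g$ is \emph{sensitive on $J$} if for each $j\in J$ there is $J'\subseteq J$ with $g(A^{J'})\ne g(A^{J'\cup\{j\}})$. This event is determined by $A$, $\ii$, and~$X_J$. Since $g(A^J)=g(A^{J\cap D(g)})$ for all $J$, every node $g$ is sensitive on~$D(g)$.

\proofparagraph{Sensitivity to independent columns.}
Put $L=m^{10d}$.

\begin{lemma}\label{l:sens}
For all nodes $g_1,g_2$ and all $J_1,J_2\subseteq[k]$,
\[
\UU[g_1\text{ is sensitive on }J_1\text{ and }g_2\text{ is sensitive on }J_2]\le(L/n)^{|J_1\cup J_2|}.
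\]
\end{lemma}

\begin{proof}
Let $M_0,M_1$ be independent random $m\times n$ matrices. For $y\in\{0,1\}^n$, let $M(y)$ take its $i$-th column from~$M_{y_i}$. With $M_0,M_1$ fixed, each node becomes a function of~$y$. Put $w=m^2$. Every input has decision-tree depth at most $k/2\le w$.

Apply $d$ successive $1/(10w)$-random restrictions to~$y$. An AND or OR of decision trees of depth at most $w$ is a CNF or DNF of width at most $w$, and negation preserves decision-tree depth. We can therefore use Lemma~\ref{l:switch} for one layer of gates per restriction. Except with probability $S2^{-w}$, all nodes that come from wires end up with decision-tree depth at most~$w$.

Now apply one further $1/(10wm)$-random restriction. Let $R$ be the number of free variables on which the restricted $g_1$ or $g_2$ depends. Together, these two nodes consist of at most $2w$ Boolean functions. Outside the exceptional event, the largest of their decision-tree depths equals $r$ with probability at most $2w(2m)^{-r}$, and in that case $R\le2w2^r$. Thus
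\[
\E[R^k]\le S2^{-w}n^k+\sum_{r\ge0}2w(2m)^{-r}(2w2^r)^k\le1+2(2w)^{k+1}\le m^{3k}.
\]
By Jensen's inequality, $\E[R^j]\le m^{3j}$ for $j=|J_1\cup J_2|$.

The restrictions compose to a $\rho$-random restriction with $\rho^{-1}=m(10w)^{d+1}\le m^{3d+4}$. Generate it by choosing the set of free variables and, independently, a uniform $y^*\in\{0,1\}^n$ that supplies the fixed values. Choose $\ii$ independently of everything else. Put $A=M(y^*)$, and let $X$ consist of the columns $i_1,\ldots,i_k$ of $M(\mathbf 1-y^*)$. Then $(A,\ii,X)$ has distribution $\UU$ and is independent of the set of free variables.

Suppose that the event $\mathcal E$ of the lemma occurs and that the $j$ positions indexed by $J_1\cup J_2$ are free. Then all these positions are among the $R$ variables counted above. Since $\ii$ is independent of $M_0$, $M_1$, and the restriction,
\[
\UU[\mathcal E]\,\rho^j\le\E\bigl[(R)_j/(n)_j\bigr]\le\E[(R/n)^j]\le(m^3/n)^j.
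\]
The lemma follows from $m^{3d+7}\le L$.
\end{proof}

\proofparagraph{Products of large families.}
Inequality~\eqref{e:density} transfers Lemma~\ref{l:sens} to $\PP$ at little cost unless $J_1\cup J_2$ is nearly all of~$[k]$. The next lemma covers that case. In it, a subscript $v\in[m]$ selects a row.

\begin{lemma}\label{l:product}
For each $\gamma\in(0,1)$ there are $\eta>0$ and $t_0\ge1$ with the following property. Let $k=k_0+k_1+k_2$ with $k_0\ge0$ and $k_1,k_2\ge t_0$, and let $m=2^k$. Let $W\in\{0,1\}^{m\times k_0}$, $\mathcal P\subseteq\{0,1\}^{m\times k_1}$, and $\mathcal Q\subseteq\{0,1\}^{m\times k_2}$, where
\[
|\mathcal P|\ge2^{(1-\eta)mk_1}\quad\text{and}\quad|\mathcal Q|\ge2^{(1-\eta)mk_2}.
\]
Then at most $e^{-(1-\gamma)m}|\mathcal P||\mathcal Q|$ pairs $(P,Q)\in\mathcal P\times\mathcal Q$ make the rows $W_v\circ P_v\circ Q_v$ pairwise distinct.
\end{lemma}

\begin{proof}
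Put $a=2^{k_1}$ and $b=2^{k_2}$; by symmetry, assume $a\le b$. Let $\mathcal S$ be the set of pairs in question. We may assume $|\mathcal S|\ge e^{-m}|\mathcal P||\mathcal Q|$. Let $(P,Q)$ be uniform in~$\mathcal S$. From $\Ent(P,Q)=\ln|\mathcal S|$, $\Ent(P)\le\ln|\mathcal P|$, and $\Ent(Q)\le\ln|\mathcal Q|$ we obtain
\begin{equation}\label{e:entropies}
\Ent(P)\ge(1-\eta)m\ln a-m,\qquad\Ent(Q\mid P)\ge(1-\eta)m\ln b-m,
\end{equation}
and $\Inf(P;Q)\le\ln(|\mathcal P||\mathcal Q|/|\mathcal S|)$. It therefore suffices to show $\Inf(P;Q)\ge(1-\gamma)m$.

Give each row $v$ a uniform arrival time $\tau_v\in[0,1]$, independently of everything else, and let $T_v=\{u:\tau_u<\tau_v\}$. Let $\xi_v$ be the conditional distribution of $P_v$ given $\tau$ and $P_{T_v}=(P_u)_{u\in T_v}$. Using fresh randomness, draw a \emph{guess} $G_v$ from~$\xi_v$. Given $P$, the matrix $Q$ is independent of $(\tau,G)$. Every word of $\{0,1\}^k$ occurs exactly once among the rows $W_u\circ P_u\circ Q_u$. Let $\pi_v$, the \emph{partner} of $v$, be the index of the row equal to $W_v\circ G_v\circ Q_v$. Define
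\[
f_v(x)=\Pr[\pi_v\in T_v\mid\tau_v=x].
\]
We bound $\Inf(P;Q)$ in terms of these functions and then show that $f_v(x)$ is close to $x$ on average.

\emph{Step 1: The mutual information.}
Fix $\tau$. By the chain rule, $\Inf(P;Q)=\sum_v\Inf(P_v;Q\mid P_{T_v})$. The $v$-th term is the expected Kullback--Leibler divergence of the distribution of $P_v$ given $(Q,P_{T_v})$ from~$\xi_v$. The former distribution vanishes on
\[
F_v=\{P_u:u\in T_v,\ W_u=W_v,\ Q_u=Q_v\},
\]
so the divergence is at least $-\ln(1-\xi_v(F_v))$. Moreover, $G_v\in F_v$ if and only if $\pi_v\in T_v$. Averaging over $\tau$ and using Jensen's inequality given $\tau_v$, we get
\begin{equation}\label{e:info}
\Inf(P;Q)\ge\sum_v\int_0^1-\ln(1-f_v(x))\,dx.
\end{equation}

\emph{Step 2: Unpredictable partners.}
Let $\sigma_v(u)=\Pr[\pi_v=u\mid P,G_v]$. Call $u$ \emph{heavy for $v$} if $\sigma_v(u)>b^{-1/2}$. Since $\pi_v=v$ exactly when $G_v=P_v$, we have $\sigma_v(v)\in\{0,1\}$. By the conditional independence noted above, $\sigma_v$ is also the distribution of $\pi_v$ given $(P,G,\tau)$.

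For the next two displays, condition on $\tau_v=x$. Let $Y_u$ be the indicator of $u\in T_v$, and let $y_u=\E[Y_u\mid P,G_v]$. Then
\begin{equation}\label{e:bias}
f_v(x)-x=\E\sum_u\sigma_v(u)(y_u-x).
\end{equation}
The variables $Y_u$ with $u\ne v$ have mean $x$ and are independent of each other and of~$P$. Pinsker's inequality and this independence give
\[
2\E\sum_{u\ne v}(y_u-x)^2\le\sum_{u\ne v}\Inf(Y_u;P,G_v)\le\Inf(Y;P,G_v)=\Inf(Y;G_v\mid P)\le\ln a\le\ln b.
\]
The sum of $\sigma_v(u)^2$ over the rows $u$ that are not heavy is at most $b^{-1/2}$. By the Cauchy--Schwarz inequality, these rows contribute at most $b^{-1/4}\sqrt{\ln b}$ in absolute value to~\eqref{e:bias}. For the heavy rows we use $|y_u-x|\le1$. Integrating over $x$ yields
\begin{equation}\label{e:close}
\int_0^1|f_v(x)-x|\,dx\le b^{-1/4}\sqrt{\ln b}+\Pr[\pi_v\text{ is heavy for }v].
\end{equation}

\emph{Step 3: Heavy partners.}
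First consider the event $\pi_v=v$. Its probability is at most $\E[\max\xi_v]$. Every distribution $\xi$ on $a$ points satisfies $\Ent(\xi)\le\ln2+(1-\max\xi)\ln a$. Since $\sum_v\E[\Ent(\xi_v)]=\Ent(P)$, the first bound in~\eqref{e:entropies} gives
\begin{equation}\label{e:loops}
\sum_v\Pr[\pi_v=v]\le m(\eta+2/\ln a).
\end{equation}

Let $h$ be the number of rows $v$ whose partner is heavy for $v$ and different from~$v$. Draw an arc from each such $v$ to~$\pi_v$. The directed cycles are disjoint and have length at least two. Delete one arc from each cycle by a fixed rule, and let $V$ be the set of tails of the remaining arcs. Then $|V|\ge h/2$.

Because $Q_v=Q_{\pi_v}$, we can recover $Q$ from $V$, the partners of the rows in $V$, and the rows $Q_v$ with $v\notin V$. Given $P$ and $G$, each of these partners has at most $\sqrt b$ possible values. Hence
\[
\Ent(Q\mid P)=\Ent(Q\mid P,G)\le m\ln2+\bigl(m-\tfrac12\E|V|\bigr)\ln b.
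\]
Comparison with the second bound in~\eqref{e:entropies} shows
\begin{equation}\label{e:heavy}
\E[h]\le4m(\eta+2/\ln b).
\end{equation}

\emph{Step 4: Conclusion.}
By \eqref{e:close}, \eqref{e:loops}, and \eqref{e:heavy},
\[
\sum_v\int_0^1|f_v(x)-x|\,dx\le\theta m,\qquad\text{where }\theta=5\eta+\frac{10}{\ln a}+b^{-1/4}\sqrt{\ln b}.
\]
Let $r=\lceil2/\gamma\rceil$ and $\varphi(x)=\sum_{i=1}^rx^i/i$. On $[0,1]$, the function $\varphi$ is $r$-Lipschitz, is at most $-\ln(1-x)$, and has integral $1-1/(r+1)$. So~\eqref{e:info} implies $\Inf(P;Q)\ge(1-\gamma/2-r\theta)m$. For small enough $\eta$ and large enough $t_0$ we have $r\theta\le\gamma/2$.
\end{proof}

\proofparagraph{Sensitivity to a planted solution.}
We now fix the constants. Let $\gamma=\epsilon/4$, and take $\eta$ and $t_0$ from Lemma~\ref{l:product}. Choose an integer $t\ge\max\{t_0,4/\eta\}$ with $(t+1)2^{-t}\le\gamma$, and put
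\[
\delta=\min\Bigl\{\frac\eta4,\ \frac{\gamma}{2t+7},\ \frac1{200}\Bigr\}.
\]
From now on let $n\le e^{\delta m}$ and $d=\lfloor\delta m/k^2\rfloor$. These choices ensure
\begin{equation}\label{e:constants}
\Delta_{k-t}\le e^{\gamma m},\qquad L\le e^{7\delta m/k},\qquad L^kn^{2t}\le e^{\gamma m}.
\end{equation}
Call a node $g$ \emph{wide} if $|D(g)|>k-2t$.

\begin{lemma}\label{l:wide}
$\PP[\text{some node is wide}]\le S\,e^{3\gamma m}n^{-k}$.
\end{lemma}

\begin{proof}
No input is wide, as $k/2\le k-2t$. Consider the first wide node and its predecessors $g_1,g_2$. They are sensitive on the sets $J_1=D(g_1)$ and $J_2=D(g_2)$, which satisfy
\[
|J_1|,|J_2|\le k-2t<|J_1\cup J_2|.
\]
There are at most $(S+m^2)4^k$ choices of a node and two such sets. Fix one choice, put $J=J_1\cup J_2$, and let $\mathcal E_i$ be the event that $g_i$ is sensitive on~$J_i$. We show that
\begin{equation}\label{e:pair}
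\PP[\mathcal E_1\cap\mathcal E_2]\le3e^{\gamma m}L^kn^{-|J|}.
\end{equation}
By~\eqref{e:constants} this is at most $3e^{2\gamma m}n^{-k}$, so a union bound then proves the lemma.

Case 1) $|J|\le k-t$. Here \eqref{e:pair} follows from \eqref{e:density}, \eqref{e:constants}, and Lemma~\ref{l:sens}.

Case 2) $|J|>k-t$. Partition $[k]$ into $K_0=J_1\cap J_2$, $K_1=J_1\setminus J_2$, and $K_2=[k]\setminus J_1$, and let $k_i=|K_i|$. Then $k_1=|J|-|J_2|>t$ and $k_2\ge2t$. Work under $\UU$ and condition on $A$, $\ii$, and~$X_{K_0}$. For $i=1,2$, the event $\mathcal E_i$ is now determined by $X_{K_i}$; let $\alpha_i$ be its conditional probability. By the choice of $t$ and $\delta$,
\[
e^{-m}n^{-k_i}\ge e^{-\eta mk_i/2}\ge2^{-\eta mk_i}.
\]
If $\alpha_i\ge e^{-m}n^{-k_i}$ for both $i$, then Lemma~\ref{l:product} with $W=X_{K_0}$ bounds the conditional probability of $\mathcal E_1\cap\mathcal E_2\cap\mathcal D$ by $e^{-(1-\gamma)m}\alpha_1\alpha_2$. Otherwise we bound it by $\alpha_1\alpha_2$. In either case it is at most
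\[
e^{-m}\bigl(e^{\gamma m}\alpha_1\alpha_2+n^{-k_1}\alpha_2+n^{-k_2}\alpha_1\bigr).
\]
Lemma~\ref{l:sens} gives $\E[\alpha_1\alpha_2]\le L^kn^{-|J|}$. With one of its two sets empty, it also gives $\E[\alpha_i]\le L^kn^{-|J_i|}$. We have $k_1+|J_2|=|J|$ and $k_2+|J_1|=k\ge|J|$. Taking expectations and dividing by $p\ge e^{-m}$ proves~\eqref{e:pair}.
\end{proof}

\proofparagraph{Success probability.}
Let $C$ be a search circuit. Summing over the $(n)_k$ tuples of distinct columns shows that $C$ outputs a solution of a random matrix with probability exactly
\[
(n)_k\,p\cdot\PP[C(A^{[k]})=\ii].
\]
If $C(A^{[k]})=\ii$ and $C$ is not wide, then $C(A^J)=\ii$ for some $J$ with $|J|\le k-2t$, namely for $J=D(C)$. For a fixed $J$ of this size, $A^J$ and $\ii$ are independent under~$\UU$. Hence \eqref{e:density} and \eqref{e:constants} give $\PP[C(A^J)=\ii]\le e^{\gamma m}/(n)_k$. By Lemma~\ref{l:wide} and~\eqref{e:stirling}, the success probability is at most
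\[
p\,\bigl(Se^{3\gamma m}+2^ke^{\gamma m}\bigr)\le S\,e^{-(1-4\gamma)m}=S\,e^{-(1-\epsilon)m}
\]
for large~$k$. Theorem~\ref{t:search} follows.

\section{Proof of Theorem \ref{t:decision}}\label{s:decision}

We keep the construction and the constants of Section~\ref{s:search}, with $S=e^{(1-\epsilon)m}$. We show that, with high probability, planting adds exactly one solution and does not change the output of~$C$. A size-biasing argument, as in the Stein--Chen method~\cite{BHJ}, then finishes the proof.

Write $\lambda_k=\binom nkp$. From $\lambda_k\to\lambda$, $(n/k)^k\le\binom nk\le n^k$, and~\eqref{e:stirling} we get $\ln n=m/k+O(\log k)$. In particular, $n\le e^{\delta m}$ for large $k$, and $L\le n^{0.05}$ by~\eqref{e:constants}. Furthermore,
\begin{equation}\label{e:small}
\Delta_j\le n^{0.9j}\qquad(1\le j\le k-1).
\end{equation}
Indeed, for $j\ge0.8k$ we have $\ln\Delta_j\le\ln\Delta_{k-1}<0.68m\le0.85jm/k$. For $j<0.8k$ we have $\ln\Delta_j\le(k+1)m^{0.8}=o(m/k)$.

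\proofparagraph{The number of solutions.}
We work under~$\PP$. The expected number of solutions of $A$ that use a position of $\ii$ is at most $\lambda_kk^2/n=o(1)$. By \eqref{e:extend} and \eqref{e:small}, the expected number of solutions of $A^{[k]}$ that use some but not all positions of $\ii$ is at most
\[
\sum_{j=1}^{k-1}\binom kj\binom n{k-j}\Delta_j\,p\le\lambda_k\sum_{j=1}^{k-1}\Bigl(\frac{2k^2}{n}\Bigr)^jn^{0.9j}=o(1).
\]
The solutions that avoid $\ii$ are the same in both matrices. Hence $Z(A^{[k]})=Z(A)+1$ with probability $1-o(1)$.

\proofparagraph{The output.}
If $C(A^{[k]})\ne C(A)$, then $D(C)\ne\emptyset$. So $C$ is wide, or it is sensitive on a set $J$ with $1\le|J|\le k-1$. By Lemmas~\ref{l:sens} and~\ref{l:wide}, \eqref{e:density}, and~\eqref{e:small},
\[
\PP[C(A^{[k]})\ne C(A)]\le Se^{3\gamma m}n^{-k}+\sum_{j=1}^{k-1}\binom kj\Delta_j\Bigl(\frac Ln\Bigr)^j
\le e^{-\gamma m+O(k\log k)}+\sum_{j\ge1}\bigl(kn^{-0.05}\bigr)^j=o(1).
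\]

\proofparagraph{The joint distribution.}
Fix $c$ and let $q_z=\Pr[C(A)=c,\ Z(A)=z]$. Under $\PP$, the matrix $A$ is uniform, while $A^{[k]}$ has density $Z/\lambda_k$ with respect to the uniform distribution. Thus, for fixed~$z$,
\[
\frac{z+1}{\lambda_k}\,q_{z+1}=\PP[C(A^{[k]})=c,\ Z(A^{[k]})=z+1]=q_z+o(1).
\]
By induction, $q_z=q_0\lambda^z/z!+o(1)$. Since $\Pr[Z>z]\le\lambda_k/z$, we may sum over $z$ and obtain $\Pr[C(A)=c]=q_0e^\lambda+o(1)$. This proves the formula in the theorem. Summing it over $c$ gives the Poisson limit. For $\lambda=\ln2$, the circuit is correct with probability $\frac12\Pr[C(A)=0]+\frac12\Pr[C(A)=1]+o(1)=\frac12+o(1)$.

\proofparagraph{The threshold.}
Finally, let $n=n(k)$ be arbitrary. If $\binom nkp\to0$, then with probability $1-o(1)$ there is no solution. Suppose that $\binom nkp\to\infty$. For fixed $\lambda>0$, the least $n'$ with $\binom{n'}kp\ge\lambda$ satisfies $\binom{n'}kp\to\lambda$, because $k/n'\to0$. So the first $n'$ columns contain a solution with probability $1-e^{-\lambda}+o(1)$. As $\lambda$ is arbitrary, $A$ has a solution with probability $1-o(1)$. By Stirling's formula, the transition occurs at
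\[
n=(1+o(1))(k!/p)^{1/k}=(1+o(1))\frac k{e\sqrt2}\,e^{m/k}.
\]

\section{Proof of Theorem \ref{t:upper}}\label{s:upper}

Both circuits select the first successful test in a list of $N$ tests. This can be done in constant depth with $O(N\log N)$ wires. Compute the OR over every dyadic interval of the list, combine $O(\log N)$ of these for each prefix, and mark a test if it succeeds while all earlier ones fail.

\proofparagraph{Exhaustive search.}
Let $n_0=\lceil ke^{2^k/k}\rceil$. Test all $k$-subsets of the first $\min\{n,n_0\}$ columns, and output the first solution or report that none was found. There are at most $(en_0/k)^k=e^{2^k+O(k)}$ tests, each of constant depth and size~$2^{O(k)}$. If $n\le n_0$, the answer is always correct. If $n>n_0$ and $m=2^k$, then the first $n_0$ columns contain a solution with probability $1-o(1)$, by the threshold above. Deleting rows preserves solutions, so the same holds for $m<2^k$. This proves~(i).

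\proofparagraph{Repeated halving.}
For (ii) we split the rows recursively, as is done in minimal perfect hashing~\cite{EMV}. Fix $k$ disjoint groups of $\lfloor m/k\rfloor2^{m/2}$ columns. In round $j$, the columns chosen so far divide the rows into classes of size $s=m/2^{j-1}$. Choose the first column of the $j$-th group that splits every class into two equal halves. Each column of the group does so independently with probability
\[
\Bigl(\tbinom s{s/2}2^{-s}\Bigr)^{m/s}\ge2^{-m/2}.
\]
Hence some round fails with probability at most $ke^{-\lfloor m/k\rfloor}=o(1)$, and otherwise the chosen columns form a solution. Testing one column requires only comparing and counting rows, which takes depth $O(k)$ and size~$2^{O(k)}$. The $k$ rounds together have depth $O(k^2)$ and size $2^{m/2+O(k)}$. This proves~(ii).

\end{document}
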